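\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof}\space\space}{\hfill$\Box$\par\medskip}

\newcommand{\ca}{{\cal A}}
\newcommand{\cl}{{\cal L}}
\newcommand{\cv}{{\cal V}}
\newcommand{\masks}{{\cal R}}
\newcommand{\dnf}{\mathrm{DNF}}
\DeclareMathOperator{\Err}{Err}

\title{A short proof of the hardness of learning DNF's}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Daniely and Shalev-Shwartz that, if random $K$-SAT formulas are hard to refute, then DNF formulas with $\omega(\log(n))$ terms are hard to learn. The learner is asked to tell a formula from its mirror image, obtained by negating literals according to a single random pattern. The analysis consists of a union bound and a variance bound. Since the pattern has only $O(\log(n))$ bits, the construction can also be derandomized.
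\end{abstract}

\section{Introduction}
A PAC learner \cite{Valiant84} for a class of boolean functions receives independent examples, drawn from an arbitrary distribution and labeled by an unknown member of the class. In polynomial time, it has to produce a function that predicts the labels of further examples. That function need not belong to the class, and this freedom makes lower bounds difficult to prove.

Daniely and Shalev-Shwartz \cite{DS16} showed that DNF formulas with $\omega(\log(n))$ terms cannot be learned efficiently, provided that random $K$-SAT formulas are hard to refute. Their proof, like its later modular form due to Vadhan \cite{Vadhan17}, is a chain of reductions. A random formula is turned into a system of constraints with random labels, this system is turned into a sample, and a general theorem shows that a learner can recognize random labels.

In this paper we prove the same theorem with no intermediate problem. We cut the formula into blocks of $O(\log(n))$ constraints and pick one random set of positions in a block. Negating the literals in these positions maps each block to its {\em mirror image}. We label every block by $0$ and every mirror image by $1$, and answer ``satisfiable'' if the learner fits this sample. There are two things to check:
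\begin{enumerate}
\item An assignment that satisfies all the blocks is likely to violate all the mirror images. In that case a small DNF fits the sample.
\item A random block has the same distribution as its mirror image. Hence the learner cannot tell the two apart, unless it has seen one of them.
\end{enumerate}

\subsection{The random $K$-SAT assumption}
To refute random $K$-SAT is to answer ``satisfiable'' on every satisfiable formula and ``random'' on almost all formulas (see section \ref{sec:sat} for the definition). We use the assumption of \cite{DS16} unchanged. It is a relative of Feige's hypothesis on $3$-SAT \cite{Feige02}.

\begin{assumption}\label{hyp:sat}
There is a function $f$, with $f(K)\to\infty$ as $K\to\infty$, such that no efficient algorithm refutes random $K$-SAT formulas with $n^{f(K)}$ constraints.
\end{assumption}
As in \cite{DS16}, a problem is called {\em RSAT-hard} if an efficient algorithm for it would contradict assumption \ref{hyp:sat}.

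\subsection{Results}
{\bf Learning DNF's.} A {\em term} is a conjunction of literals. Let $\dnf^{q(n)}$ be the class of functions on $\{\pm1\}^n$ that are disjunctions of at most $q(n)$ terms. The following is the main theorem of \cite{DS16}.

\begin{theorem}\label{thm:main}
For every $q(n)=\omega(\log(n))$, it is RSAT-hard to learn $\dnf^{q(n)}$.
\end{theorem}
The lower bounds of \cite{DS16} for intersections of halfspaces, for automata, and for agnostic learning of conjunctions, halfspaces and parities are all deduced there from this theorem.

\medskip\noindent
{\bf An additional result.} A {\em label refuter} for a class is a polynomial time algorithm with the following properties, for some integer $a\ge1$ and all large $n$. Its input is a sample of $n^a$ labeled points in $\{\pm1\}^n$. It accepts no sample that is realizable by the class, and it accepts at least half of the labelings of every sequence of points. This notion comes from \cite{Vadhan17}. Li, Ren and Zhong \cite{LRZ26} use refuters of this kind to define nondeterministic learning. Because the reduction of \cite{DS16} is randomized, their lower bound for DNF's assumes that random $K$-SAT is hard even for Arthur--Merlin protocols. In our construction one can try all the random choices, so no randomness is needed.

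\begin{theorem}\label{thm:derand}
Let $q(n)=\omega(\log(n))$, and suppose that $\dnf^{q(n)}$ has a nondeterministic label refuter. Then there is $d$ such that, for every $K$, some nondeterministic polynomial time algorithm accepts a $1-o_n(1)$ fraction of the $K$-SAT formulas with $n^d$ constraints, and accepts no satisfiable formula. The same holds with ``deterministic'' in both places.
\end{theorem}
Theorem \ref{thm:derand} is not used in the proof of theorem \ref{thm:main}.

\subsection{Related work}
The proof in \cite{DS16} has four stages. It packs constraints into variable-disjoint groups by a greedy procedure, which is analyzed with a Chernoff bound for dependent variables. It replaces a random half of the groups by fresh negated ones. It encodes the result as a sample for DNF's. Finally, it applies the theorem of Daniely, Linial and Shalev-Shwartz \cite{DLS14} on scattered samples, which counts the hypotheses that a learner might return.

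Closest to the present paper is the work of Vadhan \cite{Vadhan17}. He proved that learning a class is equivalent to refuting systems of equations with random right-hand sides over the dual class, and that learning DNF's is equivalent to learning their dual. In his framework one obtains the lower bound by composing these results with the grouping and replacement steps of \cite{DS16}. Kothari and Livni \cite{KL18} proved a similar equivalence for agnostic learning. Daniely and Vardi \cite{DV21} proved hardness already for $\omega(1)$ terms. They assume the existence of local pseudorandom generators with polynomial stretch, which supply examples of both labels from the start, and their argument does not give theorem \ref{thm:main}.

Several of our ingredients come from these papers. Viewing an assignment as a hypothesis, grouping constraints so that a union bound applies, and encoding literals by indicators are from \cite{DS16}. Running a learner on the uniform distribution over a sample is from \cite{DLS14}. Arguing about the examples that the learner did not see is standard; see \cite{Vadhan17,KL18}. We also claim no novelty for letting the constraints in a group share variables, which the framework of \cite{Vadhan17} allows. The invariance of random formulas under sign changes is a familiar tool, used for example in \cite{Feige02}.

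The new step, to our knowledge, is to put each block in the sample together with its mirror image. This removes the replacement stage, with its fresh constraints and random labels. It also removes the need for scattered samples, dual classes, or a general theorem relating learning to refutation.

\section{Preliminaries}
\subsection{PAC learning}
A {\em sample} $S$ is a finite sequence of examples $(x,y)\in\{\pm1\}^N\times\{0,1\}$. We write $\Err_S(h)$ for the fraction of its examples with $h(x)\ne y$. A sample, or a distribution on examples, is {\em realizable} by a class if some member of the class has error $0$ on it. In DNF formulas, the input value $1$ stands for ``true''.

A {\em learner} is given $N,\epsilon,\delta$ and an oracle that returns independent examples from some distribution. If the distribution is realizable, then with probability at least $1-\delta$ it must output a function $h:\{\pm1\}^N\to\{0,1\}$ with error at most $\epsilon$. It is {\em efficient} if its running time, and the time needed to evaluate $h$, are polynomial in $N$, $1/\epsilon$ and $1/\delta$. We may assume that these time bounds hold on unrealizable distributions too, by stopping any computation that exceeds them and returning a default value.

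\subsection{Random $K$-SAT formulas}\label{sec:sat}
A {\em constraint} is a disjunction of an ordered list of $K$ literals, on distinct variables out of $n$. A {\em formula} is a sequence of constraints. In a {\em random} formula the constraints are uniform and independent. A randomized algorithm {\em refutes random $K$-SAT formulas with $m(n)$ constraints} if, on formulas of that length,
\begin{itemize}
\item for every satisfiable formula, it answers ``satisfiable'' with probability at least $\frac34$;
\item for a $1-o_n(1)$ fraction of the formulas, it answers ``random'' with probability at least $\frac34$.
\end{itemize}
Such an algorithm also handles longer formulas, by ignoring the extra constraints. So, to contradict assumption \ref{hyp:sat}, it suffices to find one $d$ such that for every $K$ an efficient algorithm refutes random $K$-SAT formulas with $n^d$ constraints.

\section{Proof of theorem \ref{thm:main}}
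\subsection{From formulas to samples}
A {\em block} $B$ is a formula with $t$ constraints, viewed as a $t\times K$ array of literals. A {\em mask} is a set of positions $R\subseteq[t]\times[K]$. The {\em mirror image} $B^R$ is obtained from $B$ by negating the literals in the positions of $R$. Note that $(B^R)^R=B$.

Let $N=2nt$. We encode $B$ by a vector $g(B)\in\{\pm1\}^N$ with one coordinate for each $j\in[t]$ and each of the $2n$ literals $\ell$:
\[
g_{j,\ell}(B)=\begin{cases}-1&\text{if $\ell$ occurs in the $j$-th constraint of $B$,}\\ 1&\text{otherwise.}\end{cases}
\]
Given blocks $B_1,\ldots,B_M$ and a mask $R$, let $S_R$ be the sample that consists of the $2M$ examples
\[
\big(g(B_i),0\big)\quad\text{and}\quad\big(g(B_i^R),1\big),\qquad i=1,\ldots,M.
\]

\subsection{From satisfiable formulas to DNF's}
\begin{lemma}\label{lem:sat}
Suppose that an assignment $\psi$ satisfies $B_1,\ldots,B_M$, and let $R$ be a uniformly random mask. With probability at least $1-M(1-2^{-K})^t$, the sample $S_R$ is realizable by a DNF with $t$ terms.
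\end{lemma}
\begin{proof}
Let
\[
h_\psi(x)=\bigvee_{j=1}^t\ \bigwedge_{\ell\text{ true under }\psi}x_{j,\ell}~.
\]
At $x=g(B)$, the $j$-th term says that the $j$-th constraint of $B$ contains no true literal. Thus $h_\psi(g(B))=0$ if and only if $\psi$ satisfies $B$, and $h_\psi$ realizes $S_R$ unless $\psi$ satisfies some $B_i^R$. For a fixed $i$, each position of $B_i$ is negated by its own fair coin, so the truth values of the $tK$ literals of $B_i^R$ are independent fair bits. Hence $\psi$ satisfies $B_i^R$ with probability $(1-2^{-K})^t$. Take a union bound over $i$.
\end{proof}

\subsection{From random formulas to large error}
\begin{lemma}\label{lem:rand}
Let $B_1,\ldots,B_M$ be independent uniform blocks, and let $R$ be any fixed mask. Suppose that a learner draws at most $M/4$ examples from the uniform distribution on $S_R$ and outputs $h$. Then $\Pr\left(\Err_{S_R}(h)\le\frac14\right)\le 16/M$.
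\end{lemma}
\begin{proof}
Choose in advance the $\lfloor M/4\rfloor$ indices of the examples that the oracle will return. Condition on these indices, on the blocks that they refer to, and on the learner's coins. This fixes $h$, and leaves at least $3M/4$ blocks independent and uniform. For each remaining block $B_i$, the number of mistakes of $h$ on its two examples is
\[
Z_i=h(g(B_i))+1-h(g(B_i^R))\in\{0,1,2\}.
\]
Since $B_i^R$ has the same distribution as $B_i$, the mean of $Z_i$ is $1$, and so its variance is at most $1$. The sum of these independent variables therefore has mean at least $3M/4$ and variance at most $M$. If $\Err_{S_R}(h)\le\frac14$, then the sum is at most $M/2$. By Chebyshev's inequality, this has probability at most $M/(M/4)^2=16/M$.
\end{proof}

\subsection{Wrapping up}\label{sec:wrap}
Let $\cl$ be an efficient learner for $\dnf^{q(n)}$. Fix an integer $a\ge1$ such that, with $\epsilon=\frac14$, $\delta=\frac18$ and $N\ge2$ variables, $\cl$ draws at most $N^a$ examples. Put $d=a+1$. Now let $K$ be arbitrary, and set
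\[
t=2^Kd\lceil\log_2(n)\rceil,\qquad N=2nt,\qquad M=\lfloor n^d/t\rfloor .
\]
Then $M(1-2^{-K})^t\le Me^{-t/2^K}\le Mn^{-d}\le 1/t$. Since $t=\Theta(\log(n))$ and $q(N)=\omega(\log(N))$, for all large $n$ we have
\begin{equation}\label{eq:large}
t\le q(N),\qquad N^a\le M/4,\qquad M(1-2^{-K})^t<1/8.
\end{equation}
The finitely many other values of $n$ are handled by exhaustive search. Given a formula $J$ with $n^d$ constraints, the algorithm $\ca$ does the following, in polynomial time.
\begin{enumerate}
\item Cut the first $Mt$ constraints of $J$ into consecutive blocks $B_1,\ldots,B_M$, and pick a uniformly random mask $R$.
\item Run $\cl$, with $\epsilon=\frac14$ and $\delta=\frac18$, on the uniform distribution on $S_R$. Let $h$ be its output.
\item Answer ``satisfiable'' if $\Err_{S_R}(h)\le\frac14$, and ``random'' otherwise.
\end{enumerate}
Suppose that $J$ is satisfiable. By lemma \ref{lem:sat} and (\ref{eq:large}), $S_R$ is realizable by $\dnf^{q(N)}$ except with probability at most $\frac18$. When it is realizable, $\cl$ fails with probability at most $\frac18$. So $\ca$ answers ``satisfiable'' with probability at least $\frac34$.

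Suppose that $J$ is random. By lemma \ref{lem:rand} and (\ref{eq:large}), $\ca$ answers ``satisfiable'' with probability at most $16/M$, over both $J$ and its coins. By Markov's inequality, the fraction of formulas on which it does so with probability more than $\frac14$ is at most $64/M=o_n(1)$.

Thus $\ca$ refutes random $K$-SAT formulas with $n^d$ constraints. As $d$ does not depend on $K$, this contradicts assumption \ref{hyp:sat}, and theorem \ref{thm:main} is proved. \hfill$\Box$

\begin{remark}
The proof of lemma \ref{lem:rand} uses only that the blocks are independent and that $B_i^R$ is distributed as $B_i$. So $\ca$ also refutes formulas in which the variables of each constraint are fixed arbitrarily and only the signs are random. Also, $\cl$ only needs to learn the formulas $h_\psi$, which are monotone and read-once.
\end{remark}

\section{Proof of theorem \ref{thm:derand}}
Let $\cv$ be a label refuter that takes $N^a$ examples in dimension $N$. Define $d,t,N,M$ from $a$ and $K$ as in section \ref{sec:wrap}, so that (\ref{eq:large}) holds for large $n$. For the finitely many small $n$ we reject every formula. Cut the input $J$ into $M$ blocks as before, and form from them $\lfloor M/N^a\rfloor$ disjoint lists of $N^a$ blocks each. The number of lists tends to infinity with $n$.

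Let $\masks$ be the set of masks that contain the position $(1,1)$. It contains half of all masks, and its size $2^{tK-1}$ is polynomial in $n$. For $R\in\masks$, exactly one of $B$ and $B^R$ begins with an unnegated literal. Let $e_R(B)$ be the example of that one, namely $(g(B),0)$ or $(g(B^R),1)$ respectively. Replacing $B$ by $B^R$ preserves the point of $e_R(B)$ and flips its label. So, for a uniform block, the label is a fair bit that is independent of the point.

For a list $G$, let $p(G)$ be the fraction of $R\in\masks$ for which $\cv$ accepts the sample $(e_R(B))_{B\in G}$. Our algorithm accepts $J$ if $p(G)\ge\frac14$ for some list $G$. If $\cv$ is deterministic, this can be decided in polynomial time. If $\cv$ is nondeterministic, it is certified by polynomially many accepting computations of $\cv$.

Suppose that $J$ is satisfiable. By lemma \ref{lem:sat} and (\ref{eq:large}), $S_R$ is unrealizable for less than $\frac18$ of all masks, hence for less than $\frac14$ of the masks in $\masks$. The sample $(e_R(B))_{B\in G}$ is a part of $S_R$. So $p(G)<\frac14$ for every list, and $J$ is not accepted.

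Suppose that $J$ is random. For each $R\in\masks$, the labels given to $\cv$ are uniform and independent of the points, so the mean of $p(G)$ is at least $\frac12$. Since $p(G)\le1$, it follows that $p(G)\ge\frac14$ with probability at least $\frac13$. The lists are independent, so $J$ is accepted with probability at least $1-(2/3)^{\lfloor M/N^a\rfloor}=1-o_n(1)$. \hfill$\Box$

\section{Open questions}
Logarithmically many terms are needed at only one point of the proof, the union bound in lemma \ref{lem:sat}. We do not know whether assumption \ref{hyp:sat} implies the hardness of the following problems.
\begin{enumerate}
\item Learning DNF's with $\log(n)$ terms. Our proof uses $C\log(n)$ terms, where $C$ depends on the learner.
\item Learning DNF's with $\omega(1)$ terms. This is known to be hard under the assumption of \cite{DV21}.
\end{enumerate}

\end{document}
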